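# The Optimal Leading Coefficient in the Arithmetic Cost of Incremental PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Toledo showed that a broad family of incremental PCA (IPCA) algorithms can update a rank-$k$ sketch of $m$-dimensional data in $8mk+\Theta(k^3)$ operations per column. We determine how far the coefficient 8 can be lowered. We work in exact real arithmetic, require the $k$ singular values to be reported after every $b$ columns, and allow the basis to be stored in factored form. For fixed $b$, as $k\to\infty$ with $k^2=o(m)$, the optimal coefficient for Basic IPCA, Frequent Directions and Tunable Shrinkage is $2/b$. The lower bound is $2k(m-k)-m$ operations per report. It holds for almost every input, even with unlimited memory and preprocessing. On inputs sufficiently close to rank $k$, it extends to all algorithms, randomized or not, that estimate the top $k$ squared singular values to within a constant multiple of $\|A-A_k\|_F^2$. The matching upper bound holds in the worst case and uses $O(mk)$ memory.

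**Keywords:** Principal Components Analysis, Frequent Directions, Arithmetic Complexity, Lower Bounds

## 1 Introduction

An incremental PCA algorithm reads the columns of $A\in\mathbb R^{m\times n}$ in order and summarizes the first $t$ of them in an $m$-by-$k$ sketch $B_t=U_t\operatorname{diag}(s_t)$, where $k<m$. The vector $s_t$ estimates the dominant singular values, and $U_t$ estimates the corresponding left singular vectors. We write $\sigma_i(A)$ for the singular values of $A$ and $A_k$ for its best rank-$k$ approximation.

When $m\gg k$, the cost of such an algorithm is governed by the coefficient of $mk$ in its operation count. Halpern and Toledo [9], building on Chahlaoui, Gallivan and Van Dooren [5], achieve the coefficient 8 for a whole family of algorithms. They conclude that batches of columns are not needed to reach $O(mk)$ operations per column. Their heuristic JIT-PCA reaches a measured coefficient as low as 2.03 by leaving the subspace unchanged for most columns.

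We ask what the smallest possible coefficient is. The answer depends on how often the algorithm must be up to date, so we require it to *report* $s_t$ after every $b$ columns, before it reads the next one. Section 2 makes the model precise. The lower bounds that we know of for streaming PCA, such as those in [8,14], concern memory rather than arithmetic.

Our contributions, all in exact real arithmetic, are as follows. (1) For Basic IPCA, Frequent Directions and Tunable Shrinkage, every report costs at least
$$L=2k(m-k)-m$$
operations on almost every input. (2) On nearly low-rank inputs, the same bound applies to every algorithm whose singular values have an error guarantee like that of Frequent Directions. (3) Every algorithm in [9] can be run with $b=1$ in $2mk+O(mk^{0.91}+k^3)$ operations per column, so to leading order a full update is no more expensive than the projection step of JIT-PCA. (4) For any fixed $b$, a whole batch can be processed in $(2+o(1))mk$ operations as $k\to\infty$ with $k^2=o(m)$. In this regime, batching is both necessary and sufficient to push the coefficient below 2.

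## 2 A Cost Model for IPCA

We start from the SVD of the first $k$ columns and do not count this one-time initialization. In the framework of [9], a new column $a$ is first replaced by $w=f(B_t,a)$, where $f$ is the *filter*. If $\tilde U$ and $\tilde s\in\mathbb R^{k+1}$ are the left singular vectors and singular values of $[B_t\;w]$, then
$$s_{t+1}=g(\tilde s),\qquad B_{t+1}=\tilde U_{:,1:k}\operatorname{diag}(s_{t+1}),$$
where $g$ is the *reweighter*. We call the algorithm a *shrinkage algorithm* if $w=a$ and
$$g(\tilde s)_i=\lambda\sqrt{\tilde s_i^2-\theta\tilde s_{k+1}^2},\qquad 0<\lambda\le1,\quad 0\le\theta\le1 .$$
With $\lambda=1$, this gives Basic IPCA for $\theta=0$, Frequent Directions for $\theta=1$, and Tunable Shrinkage in between.

We also consider arbitrary algorithms that report nonnegative numbers $\hat\sigma_1,\dots,\hat\sigma_k$ satisfying
$$|\hat\sigma_i^2-\sigma_i(A)^2|\le C\,\|A-A_k\|_F^2,\qquad i=1,\dots,k,\tag{1}$$
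where $A$ consists of the columns read so far. Frequent Directions with $k+1$ working columns, as above, guarantees $\|AA^T-BB^T\|_2\le\|A-A_k\|_F^2$ [8]. By Weyl's inequality, it satisfies (1) with $C=1$.

Programs are built from a finite library of *primitives*, which may depend on $m$ and $k$. Each primitive is a semialgebraic map, that is, a map whose graph is a finite Boolean combination of polynomial inequalities. Partial maps such as division are extended by zero. We charge as follows.

1. A *scalar operation*, with one or two operands and one result, costs 1.
2. Any other primitive is a *call*. A call with $d\ge1$ operands costs at least $3d$.
3. Moving data, using real constants and random numbers, and branching on the sign of an available value are free.

Our lower bounds hold for every such library. Our upper bounds use $+,-,\times,\div,\sqrt{\ }$ and the eigendecomposition of a symmetric matrix of order $k+1$, charged at the customary $\Theta(k^3)$.

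The *cost of the report at time $t$* counts only the work between the arrival of column $t$ and the report. Everything computed earlier is available as a constant, and random numbers may be drawn in advance. The first $t-1$ columns and the random numbers thus determine a deterministic *response program* with input $a\in\mathbb R^m$ and output in $\mathbb R^k$. For the lower bounds, this dependence may be arbitrary (but measurable), so memory and preprocessing are unlimited. For the upper bounds, we count all the work.

## 3 Cheap Programs and Impossibility Results

Counting parameters is a classical way to prove lower bounds in the presence of preprocessing. It goes back to Motzkin and Belaga (see [4, Chapter 5]), and Winograd [17] treated matrix-vector products. For an exact product with a generic $k$-by-$m$ matrix, these methods give about $mk/2$ multiplications and $mk$ additions. Linearizing a program by differentiation and counting the parameters of a linear circuit are also standard tools [4, Chapter 13].

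We apply these ideas to the Jacobian of the report. Its row space has $k(m-k)$ degrees of freedom, and we show that they must be paid for twice: once by operations that use a stored number, and once by operations that combine two values depending on the new column.

We use three facts about semialgebraic sets and maps, which are closed under images, composition and differentiation [7, Chapters 2–4 and 7].

- **(S1)** The domain of a semialgebraic map splits into finitely many semialgebraic *pieces*. On each piece, the map agrees with a $C^1$ semialgebraic map defined on an open neighborhood of that piece.
- **(S2)** Neither a semialgebraic map nor taking the closure increases dimension. A lower-dimensional semialgebraic subset of a smooth semialgebraic manifold has measure zero.
- **(S3)** If $Y\subseteq\mathbb R^d\times\mathbb R$ is semialgebraic, the number of connected components of $\{y:(x,y)\in Y\}$ is bounded independently of $x$.

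Call a run of a response program *cheap* if it costs less than $L$. Instructions whose operands are all constants can be evaluated in advance, so we assume that there are none. The inputs and the results of instructions are the *live* values.

The *shape* of a run records its instructions, the sources of their operands, the piece in which the operands of each instruction lie, the signs of all live values, and the sources of the outputs. It omits the numerical values of the constants, which we collect in a vector $\kappa$. There are finitely many cheap shapes.

For a fixed response program, the sequence of signs and pieces determines both the shape and $\kappa$. The inputs with cheap runs therefore fall into at most $K_1$ *classes*, where $K_1$ depends only on $m$, $k$ and the library. A class $\Omega$ consists of the inputs on which its instructions, with its constants, produce the recorded signs and pieces.

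On $\Omega$, the output agrees with a map $F(a,\kappa)$ that is $C^1$ on a neighborhood of $\Omega$. We obtain $F$ by replacing each primitive with its extension from (S1). For a fixed shape, both $F$ and the condition $a\in\Omega$ are semialgebraic in $(a,\kappa)$.

Let $\mathcal J\subseteq\mathbb R^{k\times m}$ be the set of Jacobians $\partial F/\partial a$, taken over all cheap shapes, all $\kappa$ and all $a\in\Omega$. This set does not depend on any particular algorithm. Let $\mathcal G$ be the manifold of $k$-dimensional subspaces of $\mathbb R^m$, identified with their orthogonal projectors. Its dimension is $k(m-k)$.

**Lemma 1.** *There is a set $Z\subset\mathcal G$ of measure zero that contains the row space of every rank-$k$ matrix in the closure of $\mathcal J$.*

*Proof.* Fix a cheap shape. Suppose that it has $n_1$ scalar operations with one live and one constant operand and $n_2$ scalar operations with two live operands. Let $n_3$ be the total number of operands of its calls. Then
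$$n_1+n_2+3n_3<L.$$
Let $Z_0\subseteq\mathcal G$ be the semialgebraic set of row spaces of its rank-$k$ Jacobians. We bound $\dim Z_0$ in two ways.

First, the Jacobian is a semialgebraic function of $a$ and of the constant operands, of which there are at most $n_1+n_3$. By (S2),
$$\dim Z_0\le m+n_1+n_3.\tag{2}$$

Second, fix $(a,\kappa)$. We assign to each live value $v$, in program order, a vector $\ell_v\in\mathbb R^m$ such that $\nabla_a v$ is a multiple of $\ell_v$.

- For the input $a_j$, we take the coordinate vector $e_j$.
- For a scalar operation with a single live operand $u$, we take $\ell_v=\ell_u$. This needs no parameter.
- For a scalar operation with live operands $u$ and $u'$, the gradient is a linear combination of $\ell_u$ and $\ell_{u'}$. We can therefore take $\ell_v=x\ell_u+y\ell_{u'}$ for some point $(x,y)$ on the unit circle. This needs one parameter.
- For a call $\varphi$ with operands $u_1,\dots,u_d$, write $\nabla_a u_j=\mu_j\ell_{u_j}$, with $\ell_{u_j}=0$ for constants. For its $i$th result we take the gradient itself, $\sum_j\partial_j\varphi_i(u)\,\mu_j\ell_{u_j}$. All the results together need the $2d$ parameters $u_j,\mu_j$.

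These rules express every $\ell_v$ as a semialgebraic function, determined by the shape, on a parameter set of dimension at most $n_2+2n_3$. If the Jacobian has rank $k$, its row space is the span of the vectors assigned to the outputs. Hence
$$\dim Z_0\le n_2+2n_3.\tag{3}$$

Adding (2) and (3) gives $2\dim Z_0<m+L=2\dim\mathcal G$. Let $Z$ be the closure of the union of the finitely many sets $Z_0$. By (S2), it has measure zero. If matrices in $\mathcal J$ converge to a matrix of rank $k$, they eventually have rank $k$, and their row spaces converge to its row space. That row space therefore lies in $Z$. ∎

**Theorem 1.** *Fix a shrinkage algorithm, any implementation of it, and a time $t>k$. For almost every $A\in\mathbb R^{m\times t}$, the probability that the implementation reports $s_t$ exactly at a cost below $L$ is zero.*

*Proof.* Let $A$ have independent standard Gaussian entries. Suppose that the current sketch $B$ has $k$ distinct positive singular values, as it almost surely does initially. Almost surely, the next column $a$ has a nonzero component along every column of $B$ and a nonzero component outside the range of $B$.

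On the span of $B$ and $a$, the matrix $BB^T+aa^T$ then has the form $\Lambda+zz^T$, where $\Lambda$ is diagonal with distinct entries and $z$ has no zero entry. An eigenvector orthogonal to $z$ would be an eigenvector of $\Lambda$, hence a multiple of a coordinate vector, which is impossible. Thus the $k+1$ eigenvalues $\tilde s_i^2$ are simple. They are positive, and their unit eigenvectors satisfy $\tilde u_i^Ta\ne0$.

It follows that the new sketch again has distinct positive singular values. Moreover, the gradients
$$\nabla_a\tilde s_i^2=2(\tilde u_i^Ta)\,\tilde u_i,\qquad i=1,\dots,k+1,$$
are nonzero and orthogonal. Hence the gradients of the $k$ functions $\tilde s_i^2-\theta\tilde s_{k+1}^2$ are linearly independent.

By induction, $s_t$ is almost surely a smooth function of the last column near $A$, with a Jacobian $J(A)$ of rank $k$. Multiplying $A$ on the left by an orthogonal matrix $Q$ does not change $s_t$, so $J(QA)=J(A)Q^T$. The row space of $J(A)$ is therefore uniformly distributed on $\mathcal G$. By Lemma 1, $J(A)\notin\mathcal J$ almost surely.

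Now condition on the first $t-1$ columns and on the random numbers. In each class, consider the set of last columns on which $F=s_t$. Two differentiable maps that agree on a set have equal Jacobians at its density points, and so at almost all of its points. Up to a null event, a cheap and correct report thus implies $J(A)\in\mathcal J$. Fubini's theorem completes the proof. ∎

Theorem 1 leaves open the possibility that a different algorithm is as accurate as Frequent Directions but cheaper. Closeness of two functions does not in general imply closeness of their Jacobians. However, a cheap program can oscillate only a bounded number of times, and this is enough.

**Lemma 2.** *There is a constant $K$, depending only on $m$, $k$ and the library, with the following property. Let $y(a)=y_0+J_0a$, and suppose that every $J\in\mathcal J$ differs from $J_0$ by at least $\gamma>0$ in some entry. Let $a$ be Gaussian with any mean and covariance $\delta^2I$, where $\delta>0$. Then for every response program and every $\epsilon>0$,*
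$$\Pr\big[\text{the run is cheap and }\|\text{output}-y(a)\|_\infty\le\epsilon\delta\big]\le K\epsilon/\gamma .$$

*Proof.* Fix a class $\Omega$ and let $H=F-y$. Every point of $\Omega$ at which the event holds belongs to one of the $km$ sets
$$Y_{ij}=\{a\in\Omega:\ |H_i(a)|\le\epsilon\delta,\ \ |\partial_jH_i(a)|\ge\gamma\}.$$

Intersect $Y_{ij}$ with a line parallel to $e_j$. The intersection is a fiber of a semialgebraic set that depends only on the shape, $i$ and $j$. The parameters of the fiber are $\kappa,y_0,J_0,\epsilon\delta,\gamma$ and the other coordinates of $a$. By (S3), the intersection consists of at most $K_2$ points and intervals, for a uniform constant $K_2$.

By the mean value theorem, each interval has length at most $2\epsilon\delta/\gamma$. The density of $a_j$ is at most $1/\delta$, so $\Pr[Y_{ij}]\le2K_2\epsilon/\gamma$. Summing over $i$, $j$ and the classes proves the lemma with $K=2kmK_1K_2$. ∎

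Our hard inputs resemble the synthetic data in [9]. They are
$$A=UD+\delta N,\tag{4}$$
where $U$ is a uniformly random $m$-by-$k$ matrix with orthonormal columns, $D$ and $N$ are standard Gaussian matrices of sizes $k$-by-$t$ and $m$-by-$t$, and all three are independent.

**Theorem 2.** *For every $m>k$, $t>k$ and $\eta>0$, there are $\epsilon,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$ and every randomized algorithm. On the input (4), the probability that the report at time $t$ costs less than $L$ and satisfies $\max_{i\le k}|\hat\sigma_i-\sigma_i(A)|\le\epsilon\delta$ is at most $\eta$.*

*Proof.* Almost surely, $UD$ has $k$ distinct positive singular values $\sigma_i^0$, with left and right singular vectors $u_i$ and $v_i$, and the last entry $v_{it}$ of each $v_i$ is nonzero. Define
$$y_i=\sigma_i^0+\delta\,u_i^TNv_i,\qquad \Delta_\delta=\max_{i\le k}|\sigma_i(A)-y_i|/\delta .$$
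By the first-order expansion of a simple singular value, $\Delta_\delta\to0$ almost surely as $\delta\to0$.

Condition on $U$, $D$, the first $t-1$ columns of $N$, and the algorithm's random numbers. This fixes the response program. The last column $a$ is Gaussian with covariance $\delta^2I$, and $y$ is an affine function of $a$ whose Jacobian $J_0$ has rows $v_{it}u_i^T$.

The row space of $J_0$ is the range of $U$, which is uniform on $\mathcal G$. By Lemma 1, the entrywise maximum-norm distance $\gamma$ from $J_0$ to $\mathcal J$ is almost surely positive. Its distribution depends neither on $\delta$ nor on the algorithm.

If the report is accurate and $\Delta_\delta\le\epsilon$, then the report is within $2\epsilon\delta$ of $y$. For any $\gamma_0>0$, Lemma 2 therefore bounds the probability in the theorem by
$$\Pr[\gamma<\gamma_0]+2K\epsilon/\gamma_0+\Pr[\Delta_\delta>\epsilon].$$
Choose $\gamma_0$, then $\epsilon$, then $\delta_0$, so that each term is at most $\eta/3$. ∎

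**Corollary 1.** *Suppose that on every input, an algorithm's report at time $t>k$ satisfies (1) with probability at least $p$. The constant $C$ may depend on $m$, $k$ and $t$. For every $\eta>0$ and all sufficiently small $\delta$, the report on the input (4) costs at least $L$ with probability at least $p-2\eta$.*

*Proof.* Take $\epsilon$ from Theorem 2. Since $\|A-A_k\|_F\le\delta\|N\|_F$, the guarantee (1) implies
$$|\hat\sigma_i-\sigma_i(A)|\le C\delta^2\|N\|_F^2/\sigma_k(A).$$
As $\delta\to0$, we have $\sigma_k(A)\to\sigma_k^0>0$. For small $\delta$, the right side is therefore at most $\epsilon\delta$ with probability at least $1-\eta$. Theorem 2 now gives the claim. ∎

Like the counterexamples in [9], these inputs have arbitrarily large spectral gaps. We do not estimate $\delta_0$, which may be extremely small. Theorem 1 needs no assumption on the noise.

## 4 Thin Products with a Preprocessed Matrix

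The lower bound charges $2mk$ per report, however many columns have arrived since the previous one. To match it, we must multiply a stored matrix by $b$ vectors for roughly the price of one. This is possible by a theorem of Brockett and Dobkin [3]. We include a short proof of the case that we need. It extends the pairing of entries used by Hopcroft and Kerr [10] to larger induced matchings, in the spirit of [1].

**Lemma 3 (Brockett and Dobkin).** *For every $b$ and $\epsilon>0$, there is a $\nu$ and a bilinear algorithm that multiplies a $\nu$-by-$\nu$ matrix by a $\nu$-by-$b$ matrix using at most $(1+\epsilon)\nu^2$ products.*

*Proof.* The case $b=1$ is trivial. For $b=2$, we must write
$$\sum_{i,j}M_{ij}(y_ix_j+y_i'x_j')\tag{5}$$
as a short sum of products of three linear forms: one in $M$, one in $(y,y')$ and one in $(x,x')$.

Let the indices range over $\{1,\dots,q\}^d$, so that $\nu=q^d$. Call $(i,j)$ *far* if $i$ and $j$ differ in every position, and *near* otherwise. At most $d\nu^2/q$ pairs are near.

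Group the far pairs by the sequence of unordered pairs $\{i_1,j_1\},\dots,\{i_d,j_d\}$. Each group has $2^d$ members. If $(i,j)$ and $(\hat\imath,\hat\jmath)$ are distinct members, then $i_r\ne\hat\imath_r$ for some $r$. This forces $i_r=\hat\jmath_r$, so $(i,\hat\jmath)$ is near.

Within a group, label the five variables of member $h$ as $M_h,y_h,y_h',x_h,x_h'$. Form the $2^d+1$ products
$$\sum_hM_h\Big(y_h-\sum_{e\ne h}y_e'\Big)\Big(x_h+\sum_{e\ne h}x_e'\Big)+\Big(\sum_hM_h\Big)\Big(\sum_ey_e'\Big)\Big(\sum_ex_e'\Big).$$
The terms whose $y$-variable and $x$-variable belong to the same member add up to $\sum_hM_h(y_hx_h+y_h'x_h')$. In all other terms, the indices of these two variables form a near pair.

Subtract these expressions, for all groups, from (5). For each near pair, the remainder contains the four monomials $y_ix_j$, $y_ix_j'$, $y_i'x_j$ and $y_i'x_j'$, each multiplied by a linear form in $M$. It contains nothing else. The total number of products is thus at most
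$$(1+2^{-d}+4d/q)\,\nu^2 .$$
The factor can be made arbitrarily close to 1. Applying this algorithm recursively to depth $\lceil\log_2b\rceil$ handles $b$ columns and raises the factor to that fixed power. ∎

**Lemma 4.** *Fix $b$ and $\epsilon>0$. A $k$-by-$m$ matrix $M$ with $k\le m$ can be encoded in $O(mk)$ operations and words so that, for any $m$-by-$b$ matrix $X$, computing $MX$ takes at most $(2+\epsilon)mk+O(m)$ operations. For $b=1$, we may take $\epsilon=0$.*

*Proof.* Take the algorithm of Lemma 3 with $R\le(1+\epsilon/2)\nu^2$ products. Padding with zeros, split $M$ into $\nu^2$ blocks of size $\lceil k/\nu\rceil$-by-$\lceil m/\nu\rceil$, and split each column of $X$ into $\nu$ segments. The encoding consists of the $R$ linear combinations of blocks that the algorithm requires.

Given $X$, forming the combinations of segments and assembling the result take $O(m)$ operations. The $R$ matrix-vector products take at most $2R\lceil k/\nu\rceil\lceil m/\nu\rceil\le(2+\epsilon)mk+O(m)$. For $b=1$, we use the ordinary product. ∎

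## 5 Optimal Gram-Based Implementations

The QR-based update of [5,9] spends $8mk$ operations and maintains an explicit orthonormal basis. Zimmermann's update [18] has the same leading count, $4mk$ multiply-adds. Brand [2] stores the basis as a product, which reduces the cost to $2mk$ for columns that leave the subspace unchanged. Deng et al. [6] extend the product form to truncated updates. By our count, their method takes $4mk$ operations to leading order on a dense column, provided that its small factor stays invertible. This is the best coefficient that we know of for full updates with $b=1$. Liberty [12] observed that fast matrix multiplication speeds up Frequent Directions when it is run in batches of about $k$ columns.

Half of the $4mk$ pays for inner products with the new column, and half pays for modifying the tall factor. We postpone the modifications and apply them together using fast multiplication, as in dynamic matrix inversion [15]. We spread this work over subsequent columns, as in global rebuilding [13].

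Call an algorithm in the framework *admissible* if it meets two conditions.

1. Its filter returns $w=B_tz+\beta a$, where $z$ and $\beta$ are computed in $O(k^3)$ operations from $s_t$, $B_t^Ta$, $a^Ta$, random numbers and a state of $O(1)$ words, which is updated in the same computation.
2. Its reweighter takes $O(k^3)$ operations, and $g(\tilde s)_i=0$ whenever $\tilde s_i=0$.

Both computations may use $O(k^2)$ workspace. All the algorithms in [9], including BIPCA and JIT-PCA, are admissible if singular vectors of weight zero are ignored. Their filters combine $a$ with its projection $B_t\operatorname{diag}(s_t^2)^{+}B_t^Ta$, and the norms of this projection and of its residual are determined by the listed inner products.

**Lemma 5.** *In an admissible algorithm, $B_{t+1}=[B_t\;a]\,T_t$. The $(k+1)$-by-$k$ matrix $T_t$ and the vector $s_{t+1}$ can be computed in $O(k^3)$ operations once $B_t^Ta$ and $a^Ta$ are known.*

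*Proof.* Since $B_t^TB_t=\operatorname{diag}(s_t^2)$, we know the Gram matrix $G$ of $[B_t\;a]$. The filter supplies a square matrix $E$ with $[B_t\;w]=[B_t\;a]E$. Compute the eigendecomposition $E^TGE=V\operatorname{diag}(\tilde s^2)V^T$. Then $[B_t\;w]V=\tilde U\operatorname{diag}(\tilde s)$, so we can take
$$T_t=E\,V_{:,1:k}\operatorname{diag}\big(g(\tilde s)_i/\tilde s_i\big),$$
with $0/0=0$. ∎

**Theorem 3.** *Every admissible algorithm can be implemented exactly, with a report after every $b$ columns, at the following worst-case costs per batch.*

*(a) For fixed $b$ and $\epsilon>0$, the cost is at most $(2+\epsilon)mk+O(mk^{0.91}+k^3)$, using $O(mk)$ memory. For $b=1$, we may take $\epsilon=0$. At each report, $B_t$ or $B_t^T$ can be applied to a vector in $2mk+O(mk^{0.91}+k^2)$ operations.*

*(b) For fixed $\epsilon>0$ and any $b\le k^{0.3}$, the cost is $O(mk^{1+\epsilon}+bk^3)$.*

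*Proof.* (a) Divide the stream into epochs of $h=b\lceil k^{0.91}\rceil$ columns. Let $B^{(e)}$ be the sketch at the start of epoch $e$, and let $X^{(e)}$ contain the columns of that epoch.

If $X$ denotes the columns processed so far in epoch $e$, Lemma 5 gives $B_t=[B^{(e)}\;X]\,\Gamma$. The small matrix $\Gamma$ starts as the identity and is updated by
$$\Gamma\leftarrow\begin{bmatrix}\Gamma&0\\0&1\end{bmatrix}T_t .$$
Writing $\Gamma^{(e)}$ for its final value, we have
$$B^{(e)}=[B^{(e-1)}\;X^{(e-1)}]\,\Gamma^{(e-1)}.\tag{6}$$

At the start of epoch $e$, we hold $B^{(e-1)}$, $X^{(e-1)}$, $\Gamma^{(e-1)}$ and the encoding of $(B^{(e-1)})^T$ from Lemma 4. In the first epoch, the three matrices are the initial sketch, an empty matrix and the identity. For each batch we do the following.

1. Use the encoding to compute the inner products of the new columns with $B^{(e-1)}$. This costs at most $(2+\epsilon)mk+O(m)$.
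2. Compute directly their inner products with $X^{(e-1)}$, with $X$, and among themselves. This costs $O(mh)$.
3. Process each new column $a$ in turn. Obtain $(B^{(e)})^Ta$ from (6), and then $B_t^Ta$ from $\Gamma$, using the inner products already computed. Apply Lemma 5, update $\Gamma$, and append $a$ to $X$. This costs $O(k^3)$ per column. After the last column, report $s_t$.
4. Perform a fraction $b/h$ of the work of evaluating (6) explicitly and encoding the transpose of the result.

The product (6) splits into $O(m/k)$ products of $k$-by-$k$ blocks. With Strassen's algorithm [16], it costs $O(mk^{1.81})$, which dominates the encoding. Step 4 therefore costs $O(mk^{0.9})$ per batch, and its results are ready when epoch $e+1$ begins.

Adding the four steps gives the stated cost. We store a constant number of arrays of size $O(mk)$. To apply $B_t$ or its transpose, we apply the stored tall matrices, which have at most $k+2h$ columns in total, and two small matrices.

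(b) Use the same scheme with $h=b\lceil k/b\rceil\le2k$ and without an encoding. Le Gall [11] proved that a $k$-by-$k^{0.3}$ matrix can be multiplied by a $k^{0.3}$-by-$k$ matrix in $O(k^{2+\epsilon})$ operations. By the symmetry of bilinear algorithms [4], the same bound holds for a $k$-by-$k$ matrix times a $k$-by-$k^{0.3}$ matrix.

Steps 1 and 2 consist of $O(m/k)$ products of this kind. Evaluating (6) takes $O(k^{0.7}\cdot m/k)$ of them, spread over at least $k^{0.7}$ batches. Step 3 costs $O(bk^3)$. ∎

The sketches are those of the column-by-column algorithm, so all of its error bounds are preserved. The upper and lower bounds now meet.

**Corollary 2.** *Consider either of two tasks: reporting the singular values of a shrinkage algorithm exactly, or reporting values that satisfy (1), for a given $C\ge1$, with a given positive probability. Let $k\to\infty$. For fixed $b$ and $k^2=o(m)$, the optimal worst-case cost per batch is*
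$$(2+o(1))\,mk,$$
*which is $(2/b+o(1))mk$ per column. For $b\le k^{0.3}$ and $m\ge k^{2.3}$, it is $mk^{1+o(1)}$ per batch. For algorithms that never fail, the same holds for the amortized cost.*

*Proof.* The upper bounds follow from Theorem 3, applied to Frequent Directions for the second task. The lower bounds follow from Theorem 1 and Corollary 1, since $L=(2-o(1))mk$.

For the amortized statement, note that different reports are charged for disjoint periods of time. In the first task, Theorem 1 applies to all reports simultaneously for almost every $m$-by-$n$ input. In the second, every prefix of (4) again has the form (4). Apply Corollary 1 with $p=1$, $\eta<1/(2n)$ and a $\delta$ that is small enough for all $t\le n$. With positive probability, every report costs at least $L$. ∎

These results concern operation counts over the reals. The implementation forms Gram matrices and its lower-order terms decay slowly, so we make no claim about its numerical stability or its speed for small $k$. The lower bounds do not cover word-level methods, such as table lookup on low-precision data. We also leave open the optimal coefficient when an explicit orthonormal basis must be written after every column.
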